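# Free Flight in Time-Dependent Winds: A Quasi-Polynomial Algorithm and a Lower Bound for Choosing the Departure Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the 2D Free Flight Trajectory Optimization Problem in winds that change during the flight. The wind is assumed to be real-analytic in space and time and uniformly slower than the aircraft, and $n$ bounds the flight distance in units of its radius of analyticity. For a given departure time, we compute a route whose duration is within $\varepsilon$ of the global optimum in time $n^{O(\log n)}\log^{O(1)}(1/\varepsilon)$. The optimum may be degenerate or non-unique, and the discrete phase of the algorithm is independent of the accuracy and of the destination.

We then let the departure time vary in a window of length $n$. At accuracy $n^{-\log n}$, our algorithm solves this problem in time $n^{O(\log n)}$, and we prove that time $n^{o(\log n)}$ is impossible unless the Exponential Time Hypothesis fails. Unconditionally, there can be $n^{\Omega(\log n)}$ separate optimal departure times.

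**Keywords and phrases** flight planning, free flight, time-dependent shortest path, optimal control, global optimization, quasi-polynomial time

## 1 Introduction

Zermelo's navigation problem [24] asks for the fastest route through a given wind. Optimal control methods solve it accurately but only locally, while graph methods are global but converge slowly. Borndörfer, Danecker, and Weiser [3, 4] combined the two. They refine a list of discrete paths by Newton's method and thereby reach the global optimum after a discrete phase that does not depend on the accuracy. Their analysis [4, 5, 6] needs a nondegenerate minimizer, and the list can be exponentially long. The recent eikonal method of Borndörfer, Jocas, and Weiser [7] has a first-order error bound and certifies routes away from the cut locus. These guarantees are proved for stationary winds.

Real winds change during a flight, and this alters the problem. In the wind $w=(-\frac14\sin(t-x_1),0)$, the delay $d=t-x_1$ of an eastbound aircraft obeys $\dot d=\frac14\sin d$. An exponentially small loss early in the flight thus grows into a loss of order one. Error bounds obtained by rounding a route to a graph therefore carry a factor that is exponential in the flight distance. We know of no earlier subexponential algorithm for this setting, even for constant accuracy.

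Related problems give conflicting indications. Shortest paths in planar weighted regions can be computed in time polynomial in the number of digits [16]. In three dimensions, shortest paths among obstacles are NP-hard [8], and navigation in piecewise constant flows is PSPACE-hard [19]. Even a quartic objective with the chain structure of a discretized route is NP-hard to minimize [10]. On graphs, parametric and time-dependent shortest paths can have $n^{\Theta(\log n)}$ breakpoints [9, 11, 13].

We show that time-dependent free flight in analytic winds is solvable in quasi-polynomial time. We also show that this order is unavoidable, under the Exponential Time Hypothesis (ETH), once the departure time has to be chosen to accuracy $n^{-\log n}$.

The algorithm rests on a covering theorem. The initial headings of all nearly optimal flights lie in $n^{O(\log n)}$ intervals, on each of which the whole flight is a well-behaved analytic function of the heading. Its proof joins two halves of a flight at a polynomial cost. Time dependence is handled by observing that optimality confines the clock to a quadratically thin layer around a wavefront. The lower bound uses the opposite effect: a changing crosswind can perform a computation on the departure time.

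Several ingredients have a history. Analytic charts go back to Yomdin [23], and halving the path to Gusfield [13]. Lemma 4 combines Mather's graph argument [15] with a count in the spirit of [12]. The dominant Taylor coefficient in Lemma 8 is related to Smale's $\gamma$-invariant [20]. The algorithm is a certified form of wavefront construction [21]. The lower bound borrows the compute-and-uncompute technique of register programs [2].

## 2 The Time-Dependent Free Flight Problem

### 2.1 Continuous Point of View: Extremals

The airspeed is $1$, so a flight satisfies $\dot x=e(\theta)+w(x,t)$ with heading $\theta$ and $e(\theta)=(\cos\theta,\sin\theta)$. Fix $\bar c_0\in(0,1)$. We make the following assumption.

**(W)** The wind satisfies $\|w\|\le\bar c_0$ on $\mathbb R^2\times\mathbb R$. It extends holomorphically, with $\|w\|\le1$, to all points whose coordinates have imaginary parts of modulus less than $1$.

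The second condition fixes the unit of length and time. Trigonometric polynomials and sums of Gaussian vortices that obey the speed bound satisfy (W) in suitable units.

An instance has *size* $n\ge2$ if origin and destination satisfy $\|x_D-x_O\|\le n$. The wind is given by a subroutine that evaluates it to any requested number of digits. We count bit operations and calls. Logarithms are to base $2$, and $0<\varepsilon\le 1/2$. The constants $c,C>0$ depend only on $\bar c_0$ and may change from line to line.

▶ **Theorem 1.** *Assume (W) and fix the departure time. A deterministic algorithm computes the minimal flight duration up to an error $\varepsilon$, and a route within $\varepsilon$ of it, in time $n^{O(\log n)}\log^{O(1)}(1/\varepsilon)$.*

ETH [14] implies that 3-SAT with $N$ variables cannot be decided in time $2^{o(N)}$.

▶ **Theorem 2.** *Assume (W), and minimize the flight duration over all routes and all departure times in a given closed interval of length at most $n$.*

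*(a) This problem can be solved to accuracy $\varepsilon$ in time $\varepsilon^{-1}n^{O(\log n)}\log^{O(1)}(1/\varepsilon)$. For $\varepsilon=n^{-\log n}$, this is $n^{O(\log n)}$.*

*(b) Unless ETH fails, no algorithm computes the optimal duration to accuracy $n^{-\log n}$ in time $n^{o(\log n)}$. This holds for every $\bar c_0$ and for explicitly given winds with only one nonzero component.*

*(c) There are arbitrarily large instances in which the set of optimal departure times has $n^{\Omega(\log n)}$ connected components.*

Until Section 4, flights depart at time $0$, and $T(x)$ is the earliest arrival time at $x$. We stretch space and time by a large constant. Then the wind is nearly constant, with small derivatives, on complex balls of any fixed radius that we need.

Along a fixed path, the clock satisfies a scalar differential equation that is Lipschitz in $t$, see [4, Eq. (1)]. This gives a strict first-in-first-out property:

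**(F)** Starting a path of length $\ell$ earlier by $d$ advances the arrival by at least $2^{-C\ell}d$.

Optimal flights exist, and by (F) their initial parts are optimal. By the maximum principle they are *extremals*, that is, solutions of Zermelo's equations
$$\dot x=e(\theta)+w(x,t),\qquad \dot\theta=-e(\theta)^Tw_x(x,t)\,e'(\theta).$$
Let $Z_s(t)=(\gamma_s(t),\theta_s(t))$ be the solution with $Z_s(0)=(x_O,s)$. We call the heading $s$ *$\eta$-optimal up to time $m$* if $T(\gamma_s(t))\ge t-\eta$ for all $0\le t\le m$.

Let $R_m(s)$ be the largest $R\le1$ such that, for all complex $s'$ with $|s'-s|<R$, the solution $Z_{s'}$ exists on $[0,m]$ and stays within distance $1$ of $Z_s$. The lemmas of Schwarz and Gronwall give, for $m\ge 1$,
$$R_m\ge2^{-Cm},\qquad cR_m\le R_{m+1}\le R_m,\qquad R_m(s')\ge\tfrac14R_m(s)\ \text{ if } |s'-s|\le\tfrac14R_m(s). \tag{1}$$

### 2.2 Discrete Point of View: Chains

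Fix a reference extremal $\gamma_o$, and let $\Sigma_t$ be the line through $\gamma_o(t)$ with direction $\nu_t=e'(\theta_o(t))$. A nearby extremal crosses $\Sigma_j$ at a point $\gamma_o(j)+x_j\nu_j$ and at a time $j+z_j$. Define
$$P=\frac{e(\theta)}{1+e(\theta)^Tw},$$
and let $p_j=P^T\nu_j$ at the crossing.

The transition maps $(x_j,z_j,p_j)\mapsto(x_{j+1},z_{j+1},p_{j+1})$ are holomorphic on a complex polydisc of constant radius $\delta_0\le1$. They and their inverses have bounded derivatives. They satisfy the *twist condition* $\partial x_{j+1}/\partial p_j\ge c$ at real points, by comparison with a constant wind. A *segment* on $[i,k]$ is an orbit of these maps that stays in the polydisc.

The Hamiltonian $H=\|\psi\|+\psi^Tw$ is homogeneous of degree one in the costate $\psi$. Hence the form $\psi^Tdx-H\,dt=-H\,(dt-P^Tdx)$ is invariant along extremals. On segments this reads
$$dz_k-p_k\,dx_k=\sigma\,(dz_i-p_i\,dx_i), \tag{2}$$
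where $2^{-C(k-i)}\le\sigma\le2^{C(k-i)}$ on real segments.

Let $m\ge3$, and let $\delta\ll\delta_0$ be a small constant. Choose $d_0=2^{-C_0m}\le\frac18\inf R_m$. Put $\Lambda=C_1m$ and $\eta=2^{-C_2\Lambda}$, where $C_1$ and then $C_2$ are sufficiently large constants.

▶ **Definition 3.** *A* chain *is a finite ordered set of real segments on $[0,m-1]$. Its first member is the zero orbit, all members have $x_0=z_0=0$, and all coordinates have modulus at most $\delta$. Moreover:*

1. order: *$x_j(b)-x_j(a)\ge2^{-\Lambda}$ for members $a<b$ and all $j\ge1$;*
2. optimality: *if a real segment on $[i,k]$ starts with the values $(x_i,z_i)$ of a member and ends with the value $x_k$ of a member $b$, then it has $z_k\ge z_k(b)-\eta$.*

▶ **Lemma 4.** *Let $\mathcal A$ be a set of headings that are $\eta$-optimal up to time $m$, differ pairwise by at least $d_0$, and lie in a sufficiently short interval of constant length. Then $\mathcal A$ splits into $O(m^3)$ groups of consecutive headings, each of which is a chain with its first member as the reference.*

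**Proof.** Let $a\in\mathcal A$ and $\frac12\le t\le m-\frac12$. The extremals that leave $\gamma_a(t-\frac12)$ at time $t-\frac12$ define an arrival time $T^+$ near $\gamma_a(t)$. Those that reach $\gamma_a(t+\frac12)$ at time $t+\frac12$ define a departure time $T^-$ there. Both functions have bounded second derivatives. At $\gamma_a(t)$, both have value $t$ and, by the invariance above, gradient $P_a(t)$.

Clearly $T\le T^+$, and (F) gives $T\ge T^--C\eta$. Therefore
$$|T(\gamma_a(t)+y)-t-P_a(t)^Ty|\le C(\eta+\|y\|^2)\qquad\text{for }\|y\|\le c. \tag{3}$$

Take $b\in\mathcal A\setminus\{a\}$ and a time $t'$ in the same range such that $h=\gamma_b(t')-\gamma_a(t)$ is small. Comparing (3) for $a$ and for $b$ at the point $\gamma_b(t')+y$ gives
$$|t'-t-P_a^Th+(P_b-P_a)^Ty|\le C(\eta+\|h\|^2+\|y\|^2).$$
Choose first $y=0$, and then $y$ parallel to $P_b-P_a$ with length $\|h\|+\sqrt\eta$. This shows that the times and the headings differ by at most $C(\|h\|+\sqrt\eta)$. Solving the equations backwards gives $d_0\le2^{Cm}(\|h\|+\sqrt\eta)$, so $\sqrt\eta\le\|h\|$. We obtain
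$$\|h\|\ge2^{-\Lambda},\qquad |\theta_b(t')-\theta_a(t)|\le C\|h\|,\qquad |t'-t-P_a^Th|\le C\|h\|^2, \tag{4}$$
with angles taken modulo $2\pi$.

For $t'=t$, the vector $h$ is therefore almost parallel to $e'(\theta_a(t))$. Put $\xi_b(t)=e'(\theta_a(t))^T(\gamma_b(t)-\gamma_a(t))$. Whenever $Z_b(t)$ and $Z_{b'}(t)$ are within a small constant of $Z_a(t)$, it follows that
$$|\xi_b(t)-\xi_{b'}(t)|\ge c\,\|Z_b(t)-Z_{b'}(t)\|. \tag{5}$$

Let $\delta_1=c\delta$. Start with $a_1=\min\mathcal A$. Let $a_{l+1}$ be the first heading after $a_l$ whose state is more than $\delta_1$ away from that of $a_l$ at some integer time $j\le m-1$. Let $j_l\ge1$ be the first such time. The groups are $\mathcal A\cap[a_l,a_{l+1})$, with the remaining headings forming the last group.

We claim that no two indices have the same time $j=j_l$ and states $Z_{a_l}(j)$ in the same cell of a grid of mesh $c\delta_1$. There are $O(m^3)$ pairs of a time and a cell, so this bounds the number of groups.

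Suppose that $a=a_l$ and $a'=a_{l'}$ violate the claim, and let $b=a_{l+1}$. By (5), after exchanging $l$ and $l'$ if necessary, $\xi_{a'}(j)>0$. The function $\xi_b$ is positive at time $1$ by the twist condition. By (5), it stays positive and reaches $\xi_b(j)\ge c\delta_1$. If the mesh is small enough, we thus have
$$0<\xi_{a'}<\xi_b$$
at time $j$. Now decrease the time. While these inequalities hold, (5) keeps $Z_{a'}$ within $C\delta_1$ of $Z_a$ and prevents either inequality from becoming an equality. They therefore hold at time $1$, where they imply $a<a'<b$. This is impossible.

Within a group, the crossing points of two members with $\Sigma_t$ move continuously for $1\le t\le m-1$. By (4), they remain at least $2^{-\Lambda}$ apart. At $t=1$ they are ordered like the headings, which proves the order condition. Finally, following a member up to $\Sigma_i$ and then a real segment is an admissible flight. The optimality condition hence follows from the $\eta$-optimality of $b$. ◀

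### 2.3 Discrete-Continuous Point of View: Charts

Fix a chain. A *family* on $[i,k]$ assigns to the triples $(x_i,z_i,x_k)$ of an open set a segment with these values. It is required to be holomorphic, and real for real triples.

Let a family contain a member $a$.- The *forward front* $F^+(x_k)$ is the value $z_k$ of the segment that starts with $(x_i(a),z_i(a))$ and ends at $x_k$.
- The *backward front* $F^-(x_i)$ is the value $z_i$ of the segment that starts at $x_i$ and ends with $(x_k(a),z_k(a))$.

By (2), their derivatives are the slopes $p_k$ and $p_i$, respectively.

Let $\sigma$ be the factor in (2) at $a$, and let $\tau=\partial p_i/\partial x_k$ at $a$. We only use families with $\tau>0$. Since the transition maps have bounded derivatives, $\tau\ge2^{-Cm}$. For *scales* $r,r'>0$, define coordinates $u,\lambda,v,\mu$ by
$$\begin{aligned}
x_i&=x_i(a)+ru,& z_i&=F^-(x_i)+\tau rr'\lambda,\\
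x_k&=x_k(a)+r'v,& z_k&=F^+(x_k)+\sigma\tau rr'\mu.
\end{aligned} \tag{6}$$
The family determines $\mu=G(u,\lambda,v)$. The definitions and (2) give
$$G(u,0,0)=G(0,0,v)=0,\qquad G_\lambda(0)=1,\qquad G_{uv}(0)=-1. \tag{7}$$

▶ **Definition 5.** *A family is a* chart at $a$ of size $(r,r')$ *if, in the coordinates (6), it is defined for $|u|,|\lambda|,|v|<1$ and satisfies $|G|\le3$.*

*A* block *is a set $[a,b]$ of consecutive members. Its* spreads *are $\Delta_j=x_j(b)-x_j(a)$. It is* $K$-regular on $[i,k]$ *if $a=b$, or if all its members belong to a chart at $a$ of size at least $(K\Delta_i,K\Delta_k)$.*

For $i=0$ we fix $x_0=z_0=0$ and omit $u$ and $\lambda$. A chart of size $r'$ is then simply a holomorphic family parametrized by $|x_k-x_k(a)|<r'$.

▶ **Lemma 6.** *For all $M,R,\epsilon>0$ there is a $K$ with the following property. Suppose that $|G|\le M$ on the unit polydisc at scales $(r,r')$. At any scales not exceeding $(r/K,r'/K)$, the equation $\mu=G(u,\lambda,v)$ can be solved for $\lambda=\tilde G(u,\mu,v)$, and*
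$$G=\lambda-uv,\qquad \tilde G=\mu+uv$$
*hold on the polydisc of radius $R$, up to errors whose values and first two derivatives are at most $\epsilon$.*

**Proof.** Multiplying the scales by $\kappa,\kappa'$ replaces $G$ by $(\kappa\kappa')^{-1}G(\kappa u,\kappa\kappa'\lambda,\kappa'v)$. By (7), every monomial of $G-(\lambda-uv)$ is a proper multiple of $\lambda$ or of $uv$. The coefficients are at most $M$. Hence the rescaled difference is $O(M\max(\kappa,\kappa'))$ on every fixed polydisc. Rouché's theorem and Cauchy's estimates give the rest. ◀

The next lemma says that the members of a chain stay inside the thin time layer of a chart, however far we zoom in.

▶ **Lemma 7.** *There are constants $K_0\gg K_1$ such that the following holds.*

*(a) Suppose that a member $b$ belongs to a chart at a member $a$, with $|u_b|,|v_b|\le c$. Then $|\lambda_b|,|\mu_b|\le4|u_bv_b|$, at every choice of scales.*

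*(b) Suppose that a block is $K_0$-regular with a chart of size $(r,r')$. Then at each of its members, a restriction of the same family is a chart of size $(r/K_1,r'/K_1)$ that contains the block.*

**Proof.** (a) The claim is invariant under a change of scales. For $b\ne a$, choose the scales so that $u_b=v_b=\pm1$. In the unit of $\mu$, the tolerance $\eta$ becomes $\hat\eta\le2^{C\Lambda}\eta$.

Apply the optimality condition to the segment from the start of $b$ to $x_k(a)$, and to the segment from the start of $a$ to $x_k(b)$. This gives
$$G(u_b,\lambda_b,0)\ge-\hat\eta,\qquad G(u_b,\lambda_b,v_b)\le\hat\eta.$$
At real points, $G_\lambda\ge2^{-C\Lambda}$ by (2). Since $C_2$ is large, the first inequality and (7) imply $\lambda_b\ge-1$. Lemma 6 gives $G(u_b,2,v_b)\ge\frac12$, so the second inequality implies $\lambda_b\le2$. Lemma 6 then also gives $|\mu_b|\le4$.

(b) For $i=0$ this is immediate. Otherwise, shrink the scales by a constant so that Lemma 6 holds with $R=10$ and $\epsilon=1/100$. By (a), all coordinates of the members of the block are $O(1/K_0)$.

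At any member $a$, the numbers $\sigma$ and $\tau$ are therefore within a factor $2$ of their values at the center. The backward front of $a$ is $\lambda=\tilde G(u,\mu_a,v_a)$. It follows that the unit polydisc of the coordinates (6) at $a$ lies within the present domain, and that the function $G$ at $a$ is bounded there by an absolute constant.

A second application of Lemma 6 produces a chart at $a$, with a total loss $K_1$ that does not depend on $K_0$. The members have coordinates $O(1/K_0)$ in this chart as well. They lie in it if $K_0$ is large. ◀

Cut a $K_0$-regular block whenever $x_i$ passes a multiple of $r/(K_1K)$ or $x_k$ passes a multiple of $r'/(K_1K)$. By Lemma 7(b), this yields $O(K)$ pieces, all of whose sub-blocks are $K$-regular.

## 3 Towards Global Optimality

We use two facts from real algebraic geometry, both for a fixed number $\ell$ of variables.

- Any $N$ real polynomials of degree at most $d$ realize $O((Nd)^\ell)$ sign vectors [18, 22].
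- First-order sentences over the reals can be decided in time polynomial in the number, degree, and bit size of their polynomials. A minimizer of a coordinate on a compact semialgebraic set can be approximated in time polynomial in the same quantities and the number of requested digits [1].

The main step is to join two halves of a flight.

▶ **Lemma 8.** *Let $i<j<k$. Suppose that a block is contained in a $K_0$-regular block on $[i,j]$ and in a $K_0$-regular block on $[j,k]$. Then it splits into $O(\Lambda^{21})$ blocks that are $K_0$-regular on $[i,k]$.*

**Proof.** Let $L$ be a sufficiently large constant multiple of $\Lambda$, and $K$ a sufficiently large constant multiple of $L$. After cutting into $O(\Lambda)$ pieces, we may assume that every member has charts on both halves whose sizes are at least $K$ times the spreads. These charts contain the block, have the same sizes for all members, and are restrictions of the same two families.

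Let $r$ be a small constant times the smaller of the two sizes in the direction $x_j$. We may assume $\Delta_j\le r/(4L)$.

*Step 1: The mismatch of the fronts.* For a member $a$, let $f_a$ be its forward front on $[i,j]$ and $g_a$ its backward front on $[j,k]$. Define
$$\phi_a(\zeta)=(f_a'-g_a')(x_j(a)+r\zeta)=\sum_{l\ge1}\rho_l(a)\zeta^l.$$
This is a difference of two slopes, so it is bounded by $2$ for $|\zeta|\le4$. Thus $|\rho_l(a)|\le2^{-l}$.

Let $a<b$. From now on, $\Delta_i,\Delta_j,\Delta_k$ denote the spreads of $[a,b]$, and $h=\Delta_j/r$. Superscripts $-$ and $+$ refer to the charts at $a$ on the first and the second half.

Use the scales $(\Delta_i,r)$ on the first half and $(r,\Delta_k)$ on the second. At the point $x_j(a)+r\zeta$, the coordinates (6) give
$$f_b-f_a=Ar\,G^-(1,\lambda_b,\zeta),\qquad g_b-g_a=A'r\,\tilde G^+(\zeta,\mu_b,1),$$
where $A=\sigma^-\tau^-\Delta_i$ and $A'=\tau^+\Delta_k$. For $i=0$, we have $f_b=f_a$ and put $A=0$. Lemmas 6 and 7(a) now imply
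$$|\phi_a(h+\zeta)-\phi_b(\zeta)-(A+A')|\le\tfrac14(A+A')\qquad\text{for }|\zeta|\le1.$$
Evaluation at $0$ and Cauchy's estimates yield
$$\tfrac34\le\frac{\phi_a(h)}{A+A'}\le\tfrac54,\qquad \Big|\rho_l(b)-\frac{\phi_a^{(l)}(h)}{l!}\Big|\le\phi_a(h)\quad(l\ge1). \tag{8}$$
In particular, $\phi_a(h)\ge\frac34A'\ge2^{-d}$ for an integer $d=O(\Lambda)$ that does not depend on $L$. We take $L\ge3d$.

*Step 2: Labels.* Describe a member by its coordinates $(u,\lambda)$ on the first half, its coordinates $(v,\mu)$ on the second half, and $x_j/r$, all relative to the first member of the block. Then $\rho_l$ is a bounded holomorphic function of these five variables on a polydisc of constant radius. The members lie in the concentric polydisc of half that radius.

Put $\epsilon_0=2^{-d}/(20L)$. On the smaller polydisc, approximate $\rho_1,\dots,\rho_d$ within $\epsilon_0$ by real Taylor polynomials of degree $O(\Lambda)$. Compare each polynomial with the thresholds $0$ and $\pm\epsilon_0(1+1/(20L))^N$, for $N=0,1,\dots$, until these exceed $2$ in modulus. There are $O(\Lambda^2)$ thresholds.

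The outcome of all comparisons is the *label* of a member. It is a sign vector of $O(\Lambda^3)$ polynomials of degree $O(\Lambda)$ in five variables. Hence there are $O(\Lambda^{20})$ labels. If $a$ and $b$ have the same label, then
$$|\rho_l(b)-\rho_l(a)|\le\frac1{4L}\max\big(|\rho_l(a)|,2^{-d}\big)\qquad(1\le l\le d). \tag{9}$$

Split the block greedily: take its first remaining member $a$ and the last member $b$ with the same label, and remove $[a,b]$. No label is used twice. It remains to prove that such a block $[a,b]$, with $a<b$, is $K_0$-regular on $[i,k]$.

*Step 3: Equal labels make the mismatch almost linear.* Put $\varrho=Lh\le\frac14$. Let $M=\max_l|\rho_l(a)|\varrho^l$, attained at $l=q$. Then
$$2^{-d}\le\phi_a(h)\le M\sum_{l\ge1}L^{-l}\le 2M/L.$$
Hence $M\ge2^{-d}$ and $q\le d$.

Suppose that $q\ge2$. Expand the derivative at $h$ and use $\binom{q-1+l}{l}\le q^l$ to get
$$\varrho^{q-1}\Big|\frac{\phi_a^{(q-1)}(h)}{(q-1)!}-\rho_{q-1}(a)\Big|\ \ge\ \frac{qM}L-M\sum_{l\ge2}\Big(\frac qL\Big)^l\ \ge\ \frac ML.$$
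We also have $\varrho^{q-1}\phi_a(h)\le M/(2L)$. By (8),
$$|\rho_{q-1}(b)-\rho_{q-1}(a)|\ge\frac{M}{2L\varrho^{q-1}}\ge\frac1{2L}\max\big(|\rho_{q-1}(a)|,2^{-d}\big).$$
This contradicts (9). Thus $q=1$. Writing $\rho=\rho_1(a)$, we obtain
$$\phi_a(hy)=\rho hy\,\big(1+O(|y|/L)\big)\qquad\text{for }|y|\le L/2. \tag{10}$$
By (8), $\rho>0$, and the numbers $\alpha=A/(\rho h)$ and $\beta=A'/(\rho h)$ satisfy $\frac12\le\alpha+\beta\le2$.

*Step 4: Gluing the charts.* Let $K_2$ be a large constant, with $L\gg K_2$. Use the charts at $a$ with scales $K_2\Delta_i$, $K_2\Delta_j$, and $K_2\Delta_k$, and call the middle coordinate $y$.

Subtract the value $z_j$ of a segment on the second half from that of a segment on the first half, and divide by $\rho hK_2^2\Delta_j$. The result is
$$\Psi=E(y)+\alpha\,G^-(u,\lambda,y)-\beta\,\tilde G^+(y,\mu,v),$$
where $E$ is the rescaled function $f_a-g_a$. The two segments join to a segment on $[i,k]$ exactly when their times and their slopes agree, that is, when $\Psi=\Psi_y=0$.

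We have $E(0)=E'(0)=0$ and $E''(0)=1$. By (10) and Lemma 6, the functions $E$, $G^-$, $\tilde G^+$ are $C^2$-close to $y^2/2$, $\lambda-uy$, $\mu+yv$ on the polydisc of radius $20$. The error $\epsilon$ is a constant that we may take as small as we wish.

Let $|u|,|v|\le1$ and $|\lambda|,|\mu|\le10$. Since $\Psi_y=y-\alpha u-\beta v+O(\epsilon)$, Rouché's theorem gives a unique zero $y=Y(u,\lambda,v,\mu)$ with $|Y|<\frac52$. The critical value $V=\Psi|_{y=Y}$ is holomorphic, vanishes at $0$, and satisfies
$$V_\lambda=\alpha(1+O(\epsilon)),\quad V_\mu=-\beta(1+O(\epsilon)),\quad |V_u|\le3\alpha,\quad |V_v|\le3\beta. \tag{11}$$
All solutions below are unique by Rouché's theorem. They are therefore holomorphic, and real for real arguments.

If $i=0$, solve $V=0$ for $\mu$ as a function of $v$. This is a chart of size $K_2\Delta_k$, and it contains $[a,b]$ by Lemma 7(a) and uniqueness.

Now let $i>0$. By (11), the equations $V(u,\lambda^*,0,0)=0$ and $V(0,0,v,\mu^*)=0$ have solutions with $|\lambda^*(u)|\le4|u|$ and $|\mu^*(v)|\le4|v|$. These are the backward and forward fronts of $a$ on $[i,k]$. Substitute
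$$\lambda=\lambda^*(u)+\beta\hat\lambda,\qquad \mu=\mu^*(v)+\alpha\hat\mu.$$
For $|\hat\lambda|<1$, (11) gives $|V(u,\lambda,v,0)|\le2\alpha\beta+3\beta\le7\beta$. So $V=0$ has a solution with $|\mu|\le8$. This defines a family on $[i,k]$ over $|u|,|\hat\lambda|,|v|<1$.

At $a$, this family has $\partial\mu/\partial v=0$, $\partial y/\partial v=\beta$, and $\partial\mu/\partial\hat\lambda=\alpha$. Its twist $\tau$ thus satisfies $\tau\Delta_k=\beta\tau^-\Delta_j>0$. Consequently, $(u,\hat\lambda,v,\hat\mu)$ are exactly its coordinates (6) at the scales $(K_2\Delta_i,K_2\Delta_k)$.

To bound $\hat\mu$, compare $V(u,\lambda,v,\mu^*)$ with the two zeros $V(0,0,v,\mu^*)$ and $V(u,\lambda^*,0,0)$. By (11), it is both $O(\alpha)$ and $O(\beta)$. Since $\alpha+\beta\ge\frac12$, it is $O(\alpha\beta)$. Hence $|\hat\mu|$ is bounded by an absolute constant. Lemma 6 turns the family into a chart at the cost of an absolute factor in size.

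Finally, consider a member of $[a,b]$. By Lemma 7(a), its coordinates $u,\lambda,y,v,\mu$ are $O(1/K_2)$. It satisfies $y=Y$ and $V=0$. Thus $\lambda-\lambda^*(u)$ is $O(1/K_2)$, and by (11) it is also $O(\beta/(\alpha K_2))$. Together these give $\hat\lambda=O(1/K_2)$. For $K_2$ large, the member lies in the new chart, and $[a,b]$ is $K_0$-regular. ◀

▶ **Theorem 9.** *There is a constant $C_*$ such that, for every integer $m\ge2$, the headings that are $2^{-C_*m}$-optimal up to time $m$ are covered, modulo $2\pi$, by $m^{O(\log m)}$ intervals of the form $|s-a|\le R_m(a)/4$.*

**Proof.** For $m=2$ this follows from (1). Otherwise, divide the headings into $O(1)$ short intervals. In each, take a maximal $d_0$-separated set of $\eta$-optimal headings and split it into chains by Lemma 4.

For one chain, let $N(i,k)$ be the least number of blocks in a partition into $K_0$-regular blocks on $[i,k]$. On a single step, the twist condition, the inverse function theorem, and Lemma 6 provide a chart of constant size at the zero orbit. Hence $N(i,i+1)=1$ if $\delta$ is small enough.

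The common refinement of two partitions into blocks has at most as many parts as the two partitions together. Lemma 8 therefore gives
$$N(i,k)\le C\Lambda^{21}\big(N(i,j)+N(j,k)\big).$$
Repeated halving yields $N(0,m-1)\le m^{O(\log m)}$. At the cost of a constant factor, we may assume that all blocks are $K$-regular for a large constant $K$.

Consider a block $[a,b]$ with $a<b$, and identify its members with their headings. In its chart, the heading is a holomorphic function of $x_{m-1}$. This function is injective, because the heading determines the segment. By Koebe's quarter and growth theorems, its image contains the disc of radius $K(b-a)/8$ about $a$.

Every heading in this disc generates a segment within the polydisc of radius $\delta_0$. Its extremal therefore stays within $C\delta_0\le1$ of $Z_a$ on $[0,m-1]$. Thus $R_{m-1}(a)\ge K(b-a)/8$, and (1) gives $R_m(a)\ge8(b-a)$.

Every $\eta$-optimal heading is within $d_0\le R_m(a)/8$ of a member of some block $[a,b]$. The intervals about the first members of the blocks form the required cover. ◀

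To use this cover, we must be able to estimate $R_m$. We can compute $Z_s(t)$, for $t\le m$, to $B$ digits in time $(m+B)^{O(1)}$ by Taylor's method with constant step size and $O(m+B)$ working digits, cf. [17]. Derivatives of $w$, and derivatives of $Z_s(t)$ with respect to $s$, are obtained by finite differences. By (W) and (1), polynomially many additional digits suffice for derivatives of polynomial order.

▶ **Lemma 10.** *For rational $s$, a number $\hat R_m(s)$ with $cR_m(s)\le\hat R_m(s)\le R_m(s)$ can be computed in time polynomial in $m$ and the length of $s$.*

**Proof.** Write $Z_{s+\zeta}(j)=\sum_lz_{jl}\zeta^l$. Let $q$ be a large constant multiple of $m$, and put
$$R=\min\{\|z_{jl}\|^{-1/l}: 0\le j\le m,\ 1\le l\le q\}.$$
Since $\|z_{01}\|=1$, we have $R\le1$, and $R$ can be computed within a factor $2$ in polynomial time. Cauchy's estimates give $R\ge R_m(s)$.

For $|\zeta|\le cR$, the Taylor polynomials $Q_j(\zeta)=\sum_{l\le q}z_{jl}\zeta^l$ stay within $2c$ of $Z_s(j)$. The image of $Q_j(\zeta)$ under the flow from time $j$ to time $j+1$ stays within $\frac12$ of $Z_s(j+1)$. It agrees with $Q_{j+1}$ to order $q$. By Schwarz's lemma, the two differ by at most $2^{-q}$ for $|\zeta|\le cR/2$.

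Gronwall's lemma now keeps the true solution within $2^{Cm-q}$ of these pieces. Hence $R_m(s)\ge cR/2$, and a small multiple of the computed value is as required. ◀

A *cell* is a rectangle $I\times[m,m+1]$, where the interval $I$ has midpoint $s_I$ and length $|I|\le\hat R_{m+1}(s_I)/4$. After rescaling the cell to a square, $\gamma_s(t)-\gamma_{s_I}(m)$ is bounded and holomorphic on a fixed complex neighborhood of it. Chebyshev interpolation therefore yields a rational polynomial $Q(s,t)$ of degree $O(B)$ that approximates $\gamma_s(t)$ within $2^{-B}$. This takes time $(m+B)^{O(1)}$.

Put $\underline v=1-\bar c_0$, a lower bound for the ground speed in every direction. Let the integer $m_{\max}=O(n)$ exceed the flight time to every destination in question. Let $\eta_0=2^{-Cm_{\max}}$ with $C$ large.

> **Algorithm 1** Globally optimal free flight for a given departure time.
>
> *Discrete phase.* Start with the list $\{[0,8]\}$ of heading intervals. For $m=0,\dots,m_{\max}-1$:
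>
> 1. Bisect the intervals until every $I\times[m,m+1]$ is a cell. Store these cells with polynomials $Q$ of accuracy $\eta_0$.
> 2. Remove $I$ from the list if for every $s\in I$ there is a point $(s',t')$ in a stored cell with
> $$\|Q(s',t')-Q(s,m+1)\|\le2\eta_0\quad\text{and}\quad t'\le m+1-5\eta_0/\underline v.$$
>
> *Continuous phase.* Given $x_D$ and $\varepsilon$, put $\varepsilon'=\underline v\varepsilon/10$.
>
> 3. Recompute the polynomials of all stored cells with accuracy $\varepsilon'$.
> 4. Minimize $t$ over the points of all stored cells with $\|Q(s,t)-x_D\|\le\varepsilon'$.
> 5. Return $\gamma_s$ on $[0,t]$, followed by a straight leg to $x_D$.

**Proof of Theorem 1.** *Correctness.* If Step 2 removes $I$, then every $s\in I$ has
$$T(\gamma_s(m+1))\le t'+4\eta_0/\underline v<m+1.$$
So no heading is removed while it is still optimal. After Step 1 of round $m$, every point $y$ with $T(y)\le m+1$ can therefore be written as $y=\gamma_{s'}(T(y))$ with $(s',T(y))$ in a stored cell.

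In particular, the minimum $t$ in Step 4 is at most $T(x_D)$. The final leg takes at most $2\varepsilon'/\underline v$. Rounding $(s,t)$ to $O(n+\log(1/\varepsilon))$ digits keeps the total error below $\varepsilon$.

*Number of cells.* Suppose that $I$ survives round $m$, and let $s\in I$ be a heading for which the test fails. Apply the preceding observation to $y=\gamma_s(m+1)$. It gives $T(y)>m+1-5\eta_0/\underline v$. By (F) and the choice of $\eta_0$, the heading $s$ is $2^{-C_*(m+1)}$-optimal up to time $m+1$.

For $m\ge1$, it thus lies in one of the intervals of Theorem 9, say the one about $a$. The parent of $I$ was bisected in this or an earlier round. By Lemma 10 and (1),
$$|I|\ge cR_{m+1}(s)\ge cR_{m+1}(a)/4.$$
The intervals in the list have disjoint interiors, so each covering interval accounts for $O(1)$ survivors. Again by Lemma 10 and (1), each survivor produces $O(1)$ cells in the next round. Round $0$ has $O(1)$ cells. Hence $n^{O(\log n)}$ cells are stored in total, and their endpoints have $O(n)$ bits.

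*Running time.* Step 2 decides a sentence in three real variables. It involves $n^{O(\log n)}$ polynomials of degree and bit size $n^{O(1)}$. The discrete phase thus takes time $n^{O(\log n)}$. Steps 3 and 4 take time $(n+\log(1/\varepsilon))^{O(1)}$ per cell. ◀

## 4 Choosing the Departure Time

**Proof of Theorem 2(a).** By (F), moving the departure earlier by at most $\varepsilon/2$ does not delay the arrival. It therefore increases the duration by at most $\varepsilon/2$. Apply Theorem 1 with accuracy $\varepsilon/4$ on a grid of departure times of spacing $\varepsilon/2$ that starts at the left end of the interval. ◀

For the lower bounds, we let the lateral position of the aircraft serve as a register, and its departure time $\lambda$ as the input. The notation of this section is independent of Section 3.

Let $k$ be large, $D=16^{k+1}$, and $\rho=D^{-4}$. A *program* is a sequence of vector fields on the real line, each run for unit time. There are three types of field:

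- *translations* $\pm\sin\lambda$;
- *scalings* $\pm y\ln(1/\rho)$;
- *kicks* $\pm\rho g(y)$, where $g$ is a real trigonometric polynomial of degree at most $D$ with $|g|\le1$.

For each $\lambda$, a program $\mathcal P$ acts as an increasing diffeomorphism of $\mathbb R$. Its *value* is $\mathcal P(0)$, a continuous function of $\lambda$. Reversing the order and the signs of the fields gives the inverse program.

Let $S(y)=\rho y$, and let $K_g$ be the map of the kick $\rho g$. Define
$$\mathcal P[g]=S^{-1}\circ\mathcal P^{-1}\circ K_g\circ\mathcal P\circ S.$$
This operation applies $g$ to the value of $\mathcal P$, while it only doubles the length of the program and adds three fields.

▶ **Lemma 11.** *Let a 3-CNF formula with $k^2$ variables be given that is not a tautology, and put $\vartheta=0.96^k/4$. In time $2^{O(k)}$ one can construct a program of at most $D$ fields whose value $\pi(\lambda)$ has the following properties.*

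1. *If the formula is unsatisfiable, then $\pi\ge3\vartheta$ everywhere.*
2. *If it is satisfiable, then $\pi$ takes values $\le\vartheta$ and values $\ge3\vartheta$ on $[-2,2]$.*
3. *The run started at $0$ stays in $|y|\le D/4$. The flow between any two times has derivative at most $\Gamma=2\rho^{-(k+1)}$.*

**Proof.** All programs below are built from translations by composition and by the operation $\mathcal P\mapsto\mathcal P[g]$. They have at most $D$ fields.

Bernstein's inequality gives $|g'|\le D$. The scalings cancel in the derivative of a complete program, so
$$|\ln\mathcal P'|\le D\cdot\rho D=D^{-2}.$$
Also, $K_g(y)=y+\rho g(y)+O(\rho^2D)$. By the mean value theorem, if $\mathcal P$ and $\mathcal Q$ have values $a$ and $b$, then
$$\mathcal P[g](0)=g(a)+O(D^{-2}),\qquad (\mathcal Q\circ\mathcal P)(0)=a+b+O(|a|D^{-2}). \tag{12}$$

*Extracting the variables.* Let $\mathcal P_1$ be the translation by $\sin\lambda$, and let $\mathcal P_{j+1}=\mathcal P_j[\sin(D\,\cdot)]$. Then $\mathcal P_j$ has $O(2^j)$ fields. By (12), the values $a_j$ of these programs satisfy
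$$a_1=\sin\lambda,\qquad a_{j+1}=\sin(Da_j)+O(D^{-2}).$$
Name the variables $X_{jl}$, for $1\le j,l\le k$. Every $\lambda$ defines an assignment: $X_{jl}$ is true if $\cos(16^la_j(\lambda))>0$.

We claim that every assignment is realized on an interval $J\subset[-2,2]$ such that

- all these cosines have modulus at least $0.9$ on $J$;
- $a_{k+1}$ takes all values of $[-\frac12,\frac12]$ on $J$.

First fix a row $j$. On an interval of length $\frac12\cdot16^{-(l-1)}$, the phase $16^ly$ ranges over a length $8>2\pi+\frac12$. So there is a subinterval of length $\frac12\cdot16^{-l}$ on which $\cos(16^ly)$ has the prescribed sign and modulus at least $0.9$. Nesting these choices gives an interval $I_j\subset[-\frac12,\frac12]$ of length $\frac12\cdot16^{-k}$ that realizes row $j$. On $I_j$, the function $\sin(Dy)$ attains both $1$ and $-1$.

Now suppose that $a_j$ covers $[-\frac12,\frac12]$ on some interval of departure times, as $a_1$ does on $[-2,2]$. By continuity, $a_j$ maps a subinterval onto $I_j$. On this subinterval, $a_{j+1}$ covers $[-\frac12,\frac12]$. Induction proves the claim.

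*Evaluating the formula.* Represent the literals $X_{jl}$ and $\neg X_{jl}$ by the programs
$$\mathcal P_j\Big[\Big(\frac{1\pm\cos(16^l\,\cdot)}2\Big)^3\Big].$$
For a clause, compose the programs of its three literals. By (12), the resulting value $s$ has $|s|\le0.4$ whenever the clause is false. On the interval $J$ of an assignment that satisfies the clause, it has $0.8\le s\le3.1$.

Apply the operation $[g]$ with $g(s)=((1+\cos s)/2)^k$. Up to $O(D^{-2})$, the new value is always nonnegative, is at least $0.96^k$ in the first case, and is at most $0.85^k$ in the second.

Finally, compose these programs over all $M\le8k^6$ clauses. The result has $O(M2^k)\le D$ fields. For large $k$, its value is at least $3\vartheta$ whenever some clause is false. It is at most $\vartheta$ on the interval of a satisfying assignment. This proves properties 1 and 2.

*Stability.* The operation $[g]$ is nested to depth at most $k+1$. So the accumulated scaling factor always lies in $[\rho^{k+1},1]$, while all kicks together contribute a factor at most $2$. This gives the bound $\Gamma$.

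A run of $\mathcal P[g]$ that starts in $|y|\le D$ moves $y$ by at most $2$ in total. Apart from its two scalings and its kick, it consists of one run of $\mathcal P$ and one reversed run of $\mathcal P$. Read forwards, both start in $[-1,1]$. By induction on the depth, the complete run stays in $|y|\le O(M+k)\le D/4$. ◀

**Proof of Theorem 2(b) and (c).** Let $\varphi_1,\dots,\varphi_N$ be the fields of the program, written as functions of $(y,\lambda)$. In the scalings, replace $y$ by $y/(1+(y/D)^{2D})$. Call the resulting bounded fields $\tilde\varphi_i$.

Let $\chi(s)=\exp(-s^2/D^4)/(\sqrt\pi D^2)$, a Gaussian of integral $1$. Define the crosswind
$$w(x,t)=\big(0,\ W(x_1,x_2,t-x_1)\big),\qquad W(s,y,\lambda)=\sum_{i=1}^N\chi\big(s-(2i-1)D^3\big)\,\tilde\varphi_i(y,\lambda).$$
Put $\ell=2ND^3$, $x_O=(0,0)$, and $x_D=(\ell,2\vartheta)$. Allow departures in $[-2,2]$.

*The wind is admissible.* Consider the complex strip of width $1/D$. If $|y|\ge D/2$ there, then $(y/D)^{2D}$ has positive real part. If $|y|<D/2$, this power has modulus less than $4^{-D}$. So the modified scalings are holomorphic and $O(D\log D)$ on the strip, and the other fields are $O(1)$. Hence $\|w\|=O(D^{-1}\log D)$ on the strip.

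After stretching space and time by $D$, assumption (W) holds for any given $\bar c_0$ once $k$ is large. The instance then has size $O(D^5)$. The wind can be evaluated to $B$ digits in time $(D+B)^{O(1)}$. We continue in the unstretched units.

*Fast flights execute the program.* Divide $[0,\ell]$ into $N$ slots of length $2D^3$. On the $i$th slot, let $W_0$ be $\varphi_i$ times the $i$th Gaussian, normalized to have integral $1$ on this slot. Then the equation $y'=W_0(s,y,\lambda)$ runs the program exactly. Moreover, $|W-W_0|\le2^{-D}$ for $|y|\le D/2$.

Since $\dot x_1=\cos\theta$, every flight lasts at least $\ell$. Consider one that departs at time $\lambda$ and lasts at most $\ell+\epsilon$. Its delay $t-\lambda-x_1$ is the integral of $1-\cos\theta$, and so stays in $[0,\epsilon]$. By the Cauchy–Schwarz inequality, the integral of $|\sin\theta|$ over the first $\ell$ time units is at most $\sqrt{2\epsilon\ell}$.

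The function $W$ is $1$-Lipschitz in $s$ and in $\lambda$. Regard $x_2$ as a function of $s=t-\lambda\in[0,\ell]$. As long as $|x_2|\le D/2$, it solves $y'=W_0(s,y,\lambda)$ up to a perturbation of $L^1$-norm at most
$$\sqrt{2\epsilon\ell}+2\epsilon\ell+\ell\,2^{-D}. \tag{13}$$
By the nonlinear variation of constants formula, $x_2$ deviates from the exact run by at most $\Gamma$ times (13).

Choose $\epsilon=(\vartheta/(20\,\Gamma\ell))^2=2^{-O(k^2)}$. The deviation is then less than $\vartheta/2$ for large $k$. In particular, the flight never leaves $|x_2|\le D/2$. In the remaining time, it moves by at most $2\epsilon$. Hence
$$\text{a flight of duration at most }\ell+\epsilon\text{ departing at }\lambda\ \Longrightarrow\ |\pi(\lambda)-2\vartheta|<\vartheta. \tag{14}$$

*The reduction.* If the formula is unsatisfiable, then (14) and Lemma 11 show that every flight lasts longer than $\ell+\epsilon$.

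If it is satisfiable, consider the flights with $\theta\equiv0$. After time $\ell$, their lateral position depends continuously on $\lambda$, and by (13) it is within $\vartheta/2$ of $\pi(\lambda)$. By Lemma 11 and the intermediate value theorem, one of them ends exactly at $x_D$. The optimal duration is then $\ell$.

Regard the instance as having size $n=2^{Ck}$, with $C$ so large that $n^{-\log n}<\epsilon/2$. An algorithm as in (b) would distinguish the two cases in time $n^{o(\log n)}=2^{o(k^2)}$. This contradicts ETH and proves (b).

*Many optimal departure times.* For (c), use the program $\mathcal P_{k+1}$ and the destination $(\ell,0)$. The stability estimates remain valid. The $2^{k^2}$ intervals $J$ from the proof of Lemma 11 are pairwise disjoint. Each contains departure times with $a_{k+1}=\frac12$ and with $a_{k+1}=-\frac12$. At these times, duration $\ell$ is impossible. Between them lies a departure time at which duration $\ell$ is attained. The set of optimal departure times therefore has at least $2^{k^2}=n^{\Omega(\log n)}$ components. ◀

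## 5 Conclusion

In analytic winds that are slower than the aircraft, planar free flight can be solved to global optimality in quasi-polynomial time, even when the wind changes during the flight. As in [4], the discrete phase does not depend on the accuracy. Here it also needs no second-order condition and no information about the optimum. When the departure time is optimized to accuracy $n^{-\log n}$, the resulting bound $n^{O(\log n)}$ is best possible under ETH. In particular, ETH excludes an algorithm for that problem that is polynomial in $n$ and $\log(1/\varepsilon)$.

Two questions remain open. Our lower bound needs a free departure time, so a polynomial algorithm for a fixed departure is not excluded. For a free departure, we do not know whether the factor $\varepsilon^{-1}$ in Theorem 2(a) can be removed while the dependence on $n$ stays quasi-polynomial. The constants in our exponents are large, and we make no claim about practical running times.
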